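# Rank-Based Similarity Search: The Optimal Dimensional Dependence in Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how the number of distance evaluations needed for nearest neighbor search depends on the expansion rate $\delta$, for indices of linear size in general metric spaces. The metric is accessed through an oracle, and a known bound $\delta$ holds at the data points and at the query. The optimal exponent of $\delta$ is $5/2$. We give a randomized index of $O(n)$ words that is built and searched by comparing distances only. For any fixed query, it returns the exact $k$ nearest neighbors with high probability after $O(\delta^{5/2}(k+\log^2 n))$ evaluations. Its remaining work is larger by a factor of $O(\delta\log n)$. Conversely, on suitable data sets of size $\Omega(\delta^3)$, every index of $o(n\delta^{1/4})$ bits needs $\Omega(\delta^{5/2})$ evaluations of distances to the query, even if it sees their numerical values. For indices of near-linear size, this lower bound survives up to logarithmic factors when distances between data points may also be evaluated. Larger indices attain exponent $2$, so restricting the space provably increases the dimensional dependence.

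**Index Terms**—Nearest neighbor search, expansion rate, rank-based search, space lower bounds

## 1 Introduction

Classification, clustering and outlier detection often spend most of their time retrieving nearest neighbors. When the objects have very many features, or no vector representation at all, the expensive step is the evaluation of a distance. An index for such data should evaluate few distances, and should add only a few words of storage per object.

Let $S$ be a set of $n$ points in a metric space $(\mathcal U,d)$, where $\mathcal U$ also contains the possible queries. In general no index can avoid a linear scan, so performance is stated in terms of intrinsic dimensionality. A standard measure is the *expansion rate* $\delta$ of Karger and Ruhl [13], which bounds the growth in the population of a ball when its radius is doubled. The value $\log_2\delta$ plays the role of a dimension. Since $\delta$ is large for real data [3], [10], its exponent in the query cost largely decides whether a guarantee says anything.

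For the Cover Tree [3], [6], which has linear size, this exponent is $12$. Houle and Nett [10] set out to reduce it. Their Rank Cover Tree (RCT) also has linear size, and it selects candidates by rank alone. Its stated cost has exponent $4$, at the price of a factor $n^{2/3}$. When its height is chosen to remove the polynomial factor in $n$, the exponent of $\delta$ grows with $n$.

This leaves three questions. How small can the exponent be for an index of linear size? Must a small exponent be paid for with a power of $n$? Does an index lose anything by using ranks instead of distance values? We answer all three, with cost measured in distance evaluations. Our contributions are:

- A rank-based index of linear size, the *Rank Cover Graph* (RCG). Given $\delta$, it answers any fixed $k$-NN query exactly, with high probability, within a budget of $O(\delta^{5/2}(k+\log^2 n))$ evaluations that is set before the query is seen (Theorem 1). It can be built with $O(\delta^{5/2}n\log^2 n)$ evaluations (Theorem 2).
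- An unconditional lower bound of $\Omega(\delta^{5/2})$ in the oracle model, for all indices of $o(n\delta^{1/4})$ bits (Theorem 3). It holds for $k=1$, for randomized algorithms that see distance values, and for approximation factors below $29/28$.

The optimal exponent for near-linear space is therefore $5/2$, with or without numerical information (Corollary 1). With about $\delta^2$ words per point, a classical method attains exponent $2$. To our knowledge, this is the first proof that the exponent of the expansion rate depends on the space available.

The optimality claim concerns the exponent of $\delta$ in the number of evaluations. Our bound on the other operations of the RCG has exponent $7/2$. We do not claim that this exponent, the dependence on $k$, or the logarithmic factors are optimal, and we report no experiments.

Section 2 reviews earlier work. Section 3 fixes the model and proves a geometric lemma. Section 4 describes the RCG, and Section 5 analyzes it. Section 6 proves the lower bound, and Section 7 concludes.

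## 2 Related Work

### 2.1 Indices Analyzed by Expansion Rate

For constant $\delta$, the metric skip list [13] answers queries in logarithmic time using $O(n\log n)$ space. Ding et al. [5] have recently parallelized it. Hildrum et al. [9] obtained linear space for constant $\delta$. Beygelzimer et al. [3] stated the bound $O(\delta^{12}\log n)$ for the Cover Tree, whose size does not depend on $\delta$. Elkin and Kurlin [6] repaired gaps in that analysis by means of a compressed tree. The exponent $4$ of the RCT is the smallest that we know to have been stated for a linear-size index in general metrics.

Krauthgamer and Lee [14] proved oracle lower bounds in terms of the doubling dimension, which hold regardless of space. Arya et al. [1] give space–time tradeoffs for approximate search in doubling spaces, in a model with additional access to the ambient space.

### 2.2 Rank-Based Search

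Comparison-based methods have also been analyzed through the disorder constant $D$, which is at most $\delta^2$ [15]. Tschopp and Diggavi [17] use $\tilde O(D^3)$ comparisons and near-linear space, and they prove a lower bound of $\Omega(D\log(n/D^2)+D^2)$. That bound does not transfer to $\delta$, because small disorder does not imply small expansion. The comparison tree [7] is analyzed under a stronger expansion condition and a further hypothesis on the query. Fig. 1 compares the bounds.

| Index | Words | Query cost | Ranks only |
|---|---|---|---|
| Cover Tree [3], [6], $k=1$ | $n$ | $\delta^{12}\log n$ | no |
| Tschopp–Diggavi [17], $k=1$ | $n\log n$ | $\delta^6\,\mathrm{polylog}\,n$ | yes |
| RCT [10], height 3 | $n$ | $\delta^4kn^{2/3}$ | yes |
| RCT [10], logarithmic height | $n$ | $\delta^{O(\log\log n)}(k+\log n)\log n$ | yes |
| RCG | $n$ | $\delta^{5/2}(k+\log^2n)$ | yes |

*Fig. 1. Asymptotic space and query cost. For the RCG, cost means distance evaluations.*

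Several parts of the RCG are borrowed. Random levels, level-by-level quotas and the order of insertion follow the RCT. Multiple parents appear in the SASH heuristic [11]. Tschopp and Diggavi associate each object with its nearest sample on every level. Clarkson [4] uses training points to decide which links to store, and Orchard [16] scans lists sorted by distance from a candidate. Our lower bound runs many queries on one fixed index and then takes a union bound over all indices. This device is familiar from lower bounds with preprocessing [12].

## 3 Preliminaries

### 3.1 Level Sets

Assume $n\ge2$ and $\delta\ge4$. Put $\Delta=\sqrt\delta$ and $h=\lceil\log_\Delta n\rceil$, and fix a root $x_0\in S$.

**Definition 1.** A *random leveling* is a chain $S=L_0\supseteq\dots\supseteq L_h=\{x_0\}$. For $0<j<h$, the set $L_j$ contains $x_0$, and contains each other member of $L_{j-1}$ independently with probability $1/\Delta$. We write $\lambda(x)$ for the largest $j$ with $x\in L_j$.

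### 3.2 Ranks and Cost

Each $x\in\mathcal U$ orders $S$ by distance, with ties broken by a fixed order of $S$. Its *$k$ nearest neighbors* are the first $k$ points in this order. We write $a_j(x)$ for the first member of $L_j$.

An *index* is a bit string computed from the metric on $S$. A word has $O(\log n)$ bits. A query algorithm may read the index freely, and it otherwise learns about the metric only by evaluating distances. An evaluation of $d(q,x)$, for the query $q$ and some $x\in S$, is a *probe*. Unless stated otherwise, probes are the only evaluations made at query time. A method is *rank-based* if it uses distances only to decide which of two points is closer to a third.

### 3.3 Expansion Rate

Let $B(x,r)$ and $B^\circ(x,r)$ be the sets of points of $S$ in the closed and open balls of radius $r$ about $x$.

**Definition 2.** The *expansion rate* is at most $\delta$ if, for all $x\in\mathcal U$ and $r>0$,
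$$|B(x,2r)|\le\delta\max\{1,|B(x,r)|\}.$$

The maximum accommodates queries outside $S$. Up to a factor of two, the definition amounts to bounding the expansion constant of $S\cup\{q\}$ for each query $q$, as in [6]. Since $S$ is finite, the same inequality follows for open balls. We assume nothing about the expansion of the level sets.

The next lemma takes the place of the rank triangle inequality of [10].

**Lemma 1.** *Let $q,u\in\mathcal U$, $r=d(q,u)$ and $s\ge0$. Suppose that $|B^\circ(q,r)|\le\kappa$ and $|B^\circ(u,s)|\le K$, where $\kappa,K\ge1$. Then*

1. $|B(q,r+s)|\le\max\{\delta K,\delta^2\kappa\}$,
2. $|B(q,r+2s)|\le\max\{\delta^2K,\delta^2\kappa\}$,
3. $|B(q,r+3s)|\le\max\{\delta^2K,\delta^3\kappa\}$,
4. $|B(u,3s)|\le\delta^2K$.

**Proof.** A ball of radius zero has at most one point, so we may assume that the ball being bounded has positive radius. Note that $B(q,r+is)\subseteq B(u,2r+is)$.

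The first ball lies in $B^\circ(u,2s)$ if $s>2r$, and in $B^\circ(q,4r)$ otherwise. The second lies in $B^\circ(u,4s)$ if $s>r$, and in $B^\circ(q,4r)$ otherwise. The third lies in $B^\circ(u,4s)$ if $s>2r$, and in $B^\circ(q,8r)$ otherwise. The fourth lies in $B^\circ(u,4s)$. Apply Definition 2 once for each doubling. □

## 4 Rank Cover Graph

In an RCT, the ancestor of a point $u$ at each level is the nearest neighbor of its ancestor one level below. The ancestors can therefore drift away from $u$. The RCG instead stores the path
$$a_h(u)\to a_{h-1}(u)\to\dots\to a_0(u)=u$$
for every $u\in S$. Each node on this path is as close to $u$ as its level permits. At the higher levels the paths overlap heavily, which keeps the total size linear.

For $v\in L_{j+1}$, the *child list* $C_j(v)\subseteq L_j$ holds the endpoints of the edges that leave $v$ for level $j$. It is sorted by distance from $v$ and has no repetitions. The RCG is *well-formed* if, for all $j<h$ and $v\in L_{j+1}$,
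$$C_j(v)=\{a_j(u): u\in S,\ a_{j+1}(u)=v\}.$$

The search (Fig. 2) cannot afford to probe all children of the nodes it retains. It advances through a child list only when the current entry is the best one on offer. It is controlled by a coverage parameter $\omega\ge1$ and by quotas $y_j,z_j\ge\omega$.

> **Algorithm Descend** (query $q$, coverage $\omega$, quotas $y_j,z_j$)
>
> 1. Set $V_h=A_h=\{x_0\}$.
> 2. For $j$ from $h-1$ down to $0$:
>    - a) Set $A_j=\emptyset$. For each $v\in V_{j+1}$, consider only the first $\lceil7\delta^{5/2}\omega\rceil$ entries of $C_j(v)$. At any time, the *head* of $v$ is the first of these entries that is not in $A_j$.
>    - b) Repeat $\lceil7y_j\rceil$ times, or until no head remains: add to $A_j$ the head closest to $q$.
>    - c) Let $V_j$ be the $\lceil7z_j\rceil$ members of $A_j$ closest to $q$, or all of $A_j$ if it is smaller.

*Fig. 2. Search in the Rank Cover Graph.*

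A $k$-NN query calls Descend with
$$y_j=\delta^{5/2}\omega+\frac{\delta^3k}{\Delta^{\max\{j,1\}}},\qquad z_j=\delta\omega+\frac{\delta^2k}{\Delta^j},\tag{1}$$
and returns the $k$ members of $A_0$ closest to $q$. Construction (Fig. 3) uses the same routine. Both algorithms are rank-based.

> **Algorithm Build** (leveling, coverage $\omega$)
>
> 1. Set $C_j(x_0)=(x_0)$ for all $j<h$.
> 2. For every other $x\in S$, in order of non-increasing $\lambda(x)$:
>    - a) Run Descend on $x$ as far as level $\lambda(x)+1$, with $y_j=\delta^{5/2}\omega$ and $z_j=\delta^{3/2}\omega$.
>    - b) For $j>\lambda(x)$, let $b_j$ be the member of $A_j$ closest to $x$. For $j\le\lambda(x)$, let $b_j=x$.
>    - c) For each $j<h$, insert $b_j$ into $C_j(b_{j+1})$ if it is absent.

*Fig. 3. Construction of the Rank Cover Graph.*

## 5 Analysis

This section proves the following two theorems. In both, the expansion rate is at most $\delta$, and probabilities refer to the leveling.

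**Theorem 1.** *Fix $q\in\mathcal U$, $1\le k\le n$ and $0<\varepsilon<1$, and let $\omega=\ln(4kh/\varepsilon)$. On the well-formed RCG, the query returns the $k$ nearest neighbors of $q$ with probability at least $1-\varepsilon$. It always makes*
$$O\big(\delta^{5/2}(k+\omega h)\big)$$
*probes. It uses $O(\log(\delta\omega k))$ comparisons per probe, and $O(\delta^{7/2}\omega(k+\omega h))$ word operations in all.*

**Theorem 2.** *The well-formed RCG occupies $O(n)$ words in expectation, with a constant independent of $\delta$. For a constant $c\ge1$ and $\omega=\ln(3hn^{c+1})$, Build produces it with probability at least $1-n^{-c}$, using $O(\delta^{5/2}nh\log n)$ distance evaluations.*

The space bound can be made worst-case by discarding any leveling that needs more than twice the expected bound. This at most doubles the error probabilities. If $k=1$, $\varepsilon$ is constant and $n=\delta^{O(1)}$, a query makes $O(\delta^{5/2})$ probes.

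We first name the two properties of the leveling that we need. For $x\in\mathcal U$ and $y\ge\omega$, define the following events.

- $G(x,j)$: the ball $B^\circ(x,d(x,a_j(x)))$ has at most $\omega\Delta^j$ points.
- $H(x,j,y)$: every ball about $x$ with at most $y\Delta^j$ points contains at most $7y$ members of $L_j$.

**Lemma 2.** *Each of these events fails with probability at most $e^{-\omega}$.*

**Proof.** Both events hold for $j=h$, since $n\le\Delta^h$ and $|L_h|=1$. Let $j<h$. Every ball about $x$ is a prefix of the order of $x$.

If $G(x,j)$ fails, the first $\lfloor\omega\Delta^j\rfloor+1$ points of that order all miss $L_j$. This has probability at most $(1-\Delta^{-j})^{\omega\Delta^j}\le e^{-\omega}$.

Among the first $\lfloor y\Delta^j\rfloor$ points, the number of members of $L_j\setminus\{x_0\}$ is binomial with mean at most $y$. By the Chernoff bound it reaches $6y$ with probability at most $2^{-6y}\le e^{-\omega}$. Otherwise $H(x,j,y)$ holds. □

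The next lemma shows that the entries preceding a useful child are themselves near the point being sought. It does not depend on which other edges are present, so it also applies during construction.

**Lemma 3.** *Let $u\in S$, $v=a_{j+1}(u)$ and $s=d(u,v)$. Suppose that $a_j(u)\in C_j(v)$, and let $P$ be the prefix of $C_j(v)$ that ends at $a_j(u)$. Then $P\subseteq B(u,3s)$. If $u\in L_j$, then $P\subseteq B(u,2s)$. If $G(u,j+1)$ and $H(u,j,\delta^{5/2}\omega)$ hold, then $|P|\le7\delta^{5/2}\omega$.*

**Proof.** Let $s'=d(u,a_j(u))$. We have $s'\le s$ because $v\in L_j$, and $s'=0$ if $u\in L_j$. Since the list is sorted, each $x\in P$ has $d(v,x)\le s+s'$, and hence $d(u,x)\le2s+s'$. Under $G(u,j+1)$, Lemma 1(4) gives
$$|B(u,3s)|\le\delta^2\omega\Delta^{j+1}=\delta^{5/2}\omega\Delta^j.$$
The last claim follows because $P\subseteq L_j$. □

**Lemma 4.** *At level $j$, Descend probes at most $\lceil7y_j\rceil+|V_{j+1}|$ points. Let $v\in V_{j+1}$, and let $P$ be a prefix of $C_j(v)$ with at most $7\delta^{5/2}\omega$ entries. If $P$ lies in a ball $B$ about $q$ with $|B\cap L_j|\le7y_j$, then $P\subseteq A_j$.*

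**Proof.** Only heads are probed, and a head remains a head until it enters $A_j$. So every probed point either ends in $A_j$ or is one of the at most $|V_{j+1}|$ final heads.

Suppose that some $x\in P$ never enters $A_j$. Then in each of the $\lceil7y_j\rceil$ rounds, $v$ has a head in $P\subseteq B$. The head chosen in that round is no farther from $q$, so it also lies in $B$. Together with $x$, this gives more than $7y_j$ members of $B\cap L_j$, a contradiction. □

**Lemma 5.** *Let $i<h$, and let $u\in L_i$ be a point whose path is stored. Let $\kappa\ge\max\{1,|B^\circ(q,d(q,u))|\}$. Suppose that*
$$y_i\Delta^i\ge\max\{\delta^2\omega\Delta^{i+1},\delta^2\kappa\},$$
*and that for $i<j<h$,*
$$y_j\Delta^j\ge\max\{\delta^2\omega\Delta^{j+1},\delta^3\kappa\},\qquad z_j\Delta^j\ge\max\{\delta\omega\Delta^j,\delta^2\kappa\}.$$
*If $G(u,j+1)$, $H(u,j,\delta^{5/2}\omega)$, $H(q,j,y_j)$ and $H(q,j,z_j)$ hold for all $i\le j<h$, then $u\in A_i$.*

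**Proof.** Put $r=d(q,u)$ and $s_j=d(u,a_j(u))$. We have $a_h(u)\in V_h$. Let $j\ge i$, and assume inductively that $a_{j+1}(u)\in V_{j+1}$.

The prefix $P$ of Lemma 3 has at most $7\delta^{5/2}\omega$ entries. It lies in $B(q,r+3s_{j+1})$ if $j>i$, and in $B(q,r+2s_{j+1})$ if $j=i$. Apply part 3 or part 2 of Lemma 1, respectively, with $K=\omega\Delta^{j+1}$. In either case the ball has at most $y_j\Delta^j$ points, and hence at most $7y_j$ members of $L_j$. Lemma 4 gives $a_j(u)\in A_j$. For $j=i$ this is the claim.

For $j>i$, the point $a_j(u)$ lies in $B(q,r+s_j)$. By $G(u,j)$ and Lemma 1(1), this ball has at most $z_j\Delta^j$ points, and hence at most $7z_j$ members of $L_j$. Thus $a_j(u)\in V_j$, which continues the induction. □

Lemma 5 explains the exponent. For $i=0$ and $\kappa=1$, the bottom level needs a quota of order $\delta^2\Delta$, while the level above it needs a quota of order $\delta^3/\Delta$. The two agree at $\Delta=\sqrt\delta$.

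**Proof of Theorem 1.** The quotas (1) satisfy Lemma 5 with $i=0$ and $\kappa=k$, for each of the $k$ nearest neighbors. At most $4kh$ events are involved. By Lemma 2, they all hold with probability at least $1-\varepsilon$. In that case $A_0$ contains all $k$ neighbors, and they are returned.

By Lemma 4 and $\Delta\ge2$, the number of probes is $O(\sum_j(y_j+z_j))=O(\delta^{5/2}(k+\omega h))$. Keep the distinct heads in a heap, each with the lists that it heads. This gives the stated number of comparisons.

The remaining work consists of moving through the lists. At level $0$ each point occurs in only one list, so this work is proportional to the number of probes. At a level $j\ge1$ it is $O(z_{j+1}\delta^{5/2}\omega)$, and $\sum_{j\ge2}z_j=O(\delta(k+\omega h))$. The heap operations fit within the same bound, because $\log(\delta\omega k)=O(\delta\omega)$. □

**Proof of Theorem 2.** Each point contributes one edge into each level, so at most $5n$ edges enter levels $0,\dots,4$.

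For $5\le j<h$, apply Lemmas 2 and 3 with $\omega=j+1$. Except with probability $2e^{-j-1}$, the edge of a given point is among the first $7(j+1)\Delta^5$ entries of its list. Since $\Delta^j<n$, we have $\mathsf E|L_{j+1}|\le2n/\Delta^j$. The expected number of edges into level $j$ is therefore at most
$$14(j+1)\Delta^{5-j}n+2e^{-j-1}n.$$
These terms sum to $O(n)$.

For the construction, assume $G(x,j+1)$, $H(x,j,\delta^{5/2}\omega)$ and $H(x,j,\delta^{3/2}\omega)$ for all $x\in S$ and $j<h$. These $3nh$ events all hold with probability at least $1-n^{-c}$.

Suppose that the points inserted before $x$ received their correct paths. Let $\lambda(x)<i<h$ and $u=a_i(x)$. Then $u$ has already been inserted. By $G(x,i)$ we may take $\kappa=\omega\Delta^i$ in Lemma 5, and the quotas of Build satisfy its inequalities. Hence $u\in A_i$ and $b_i=a_i(x)$. So $x$ also receives its correct path.

Each insertion takes $O(\delta^{5/2}\omega h)$ evaluations for the search, and $O(h\log n)$ more to keep the lists sorted. □

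**Remark.** With more space, neighbor lists in the style of [4], [13], [16] give exponent $2$ for $k=1$. Use a leveling with $\Delta=2$, for which Lemma 2 remains valid. Let each $v\in L_{j+1}$ store its $\lceil14\delta^2\omega\rceil$ nearest members of $L_j$. If $v=a_{j+1}(q)$ and $s=d(q,v)$, then $a_j(q)\in B(v,2s)\subseteq B(q,3s)$. Under $G(q,j+1)$ and $H(q,j,2\delta^2\omega)$, Lemma 1(4) shows that this ball has at most $14\delta^2\omega$ members of $L_j$. So $a_j(q)$ is in the list of $v$. With $\omega=\ln(2h/\varepsilon)$, the method has error at most $\varepsilon$, makes $O(\delta^2\omega\log n)$ probes, and uses $O(\delta^2\omega n)$ words in expectation.

## 6 Lower Bound

We now show that the extra factor $\sqrt\delta$ cannot be avoided in small space. Preprocessing time is unlimited, probes return exact values, and the index and the query algorithm may share random bits.

**Theorem 3.** *There is a constant $\gamma>0$ such that, for every sufficiently large $\delta$, there is an $n_0=\Theta(\delta^3)$ with the following property. Let $n$ be a multiple of $n_0$. Consider a scheme whose index has $M\le\gamma n\delta^{1/4}$ bits, and which makes at most $T$ distance evaluations per query. Suppose that, for every $n$-point instance of expansion rate at most $\delta$ and every query, it returns a nearest neighbor with probability at least $1/2$.*

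1. *If all evaluations are probes, then $T\ge\gamma\delta^{5/2}$.*
2. *If distances between data points may also be evaluated, then $T\ge\gamma\delta^{5/2}/(M/n+\log\delta)$.*

*Both bounds also hold for approximate search with any factor below $29/28$.*

In the hard instances, the nearest neighbor is one of about $\delta^{5/2}$ *targets*. Bounded expansion forces every target to have many points near it, and these could reveal where it lies. We arrange them so that they look alike from the query. The query must also have many points near it, and these form a *port*. The port does narrow down the targets, but only through a random relation that is too large to store.

### 6.1 The Instances

Let $m$ be a large integer. We build a weighted graph whose vertices, called *sites*, have integer masses. Each site will later be replaced by that many data points.

There are $m$ *rows*, indexed by $i$. There are $m^5$ *columns*, indexed by $l$, and they are divided into $m^2$ equal *groups*, indexed by $j$. The following sites, called *landmarks*, form a tree.

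| Landmark | Number | Mass of each | Parent | Edge length |
|---|---|---|---|---|
| origin $o$ | $1$ | $m^4$ | none | |
| center $c_i$ | one per row | $m^3$ | $o$ | 28 |
| hub $f_{ij}$ | one per row and group | $m^2$ | $c_i$ | 28 |
| port $v$ | $m^2$ in each row $i$ | $m$ | $c_i$ | 29 |
| $v^+$ | one per port | $m^2$ | $v$ | 7 |
| gate $g_j$ | one per group | $m^2$ | $o$ | 44 |
| $g_j^+$ | one per gate | $m^3$ | $g_j$ | 16 |

Column $l$ consists of a *satellite* $w_l$ of mass $m$, and one *target* $t_{il}$ of mass $1$ for each row $i$. If the column is in group $j$, its edges are as follows.

| Edge | $t_{il}w_l$ | $w_lg_j$ | $t_{il}f_{ij}$ | $t_{il}c_i$ | $t_{il}o$ |
|---|---|---|---|---|---|
| Length | 32 | 44 | 44 | 72 | 88 |

The only variable part of the graph is a set of *links*. A link is an edge of length $57$ between a target and a port of the same row. The set is *admissible* if each target has at most $2m^{1/2}$ links and each port has at most $2m^{7/2}$.

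For each link $(t,v)$, in row $i$, we add a query vertex $q_{t,v}$ of mass zero. It has the following edges.

| Neighbor | $t$ | $v$ | other ports of row $i$ | hubs of row $i$ | other hubs | all gates |
|---|---|---|---|---|---|---|
| Length | 28 | 29 | 85 | 72 | 136 | 104 |

Distances are shortest-path lengths. The site nearest to $q_{t,v}$ is $t$, at distance $28$. Every other site is at distance at least $29$.

The targets and the satellites each have total mass $m^6$. The hubs, the sites $v^+$ and the sites $g^+$ each have total mass $m^5$. The ports, the gates, the centers and the origin each have total mass $m^4$. The total is
$$n_0=2m^6+3m^5+4m^4\le3m^6.$$

**Lemma 6.** *For an admissible set of links, the distances are as shown in Fig. 4. Moreover:*

1. *The distance from $q_{t,v}$ to a landmark depends only on $v$ and that landmark. Suppose that $v$ is in row $i$, and that column $l$ does not contain $t$. The distance from $q_{t,v}$ to a site of column $l$ depends only on $v$, that site, and whether $(t_{il},v)$ is a link.*
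2. *The distance between two given sites is either fixed, or determined by the presence of one particular link, or determined by whether two particular targets of one row are linked to a common port.*

| From | Targets | Satellites | Hubs | Ports | Gates | Centers | $o$ |
|---|---|---|---|---|---|---|---|
| target | 0[0], 64[1], 88[3], 114[4], 144[5], 152[4], 176 | 32[1], 120[4], 146[5], 176 | 44[2], 100[4], 108[3], 144 | 57[1.5], 101[3], 121[2.5], 145 | 76[2], 132 | 72[3], 116 | 88 |
| satellite | 32[1], 120[4], 146[5], 176 | 0[1], 88[4], 176 | 76[3], 132 | 89[2.5], 133 | 44[2], 132 | 104 | 88 |
| hub | 44[3], 100[5], 108[4], 144 | 76[4], 132 | 0[2], 56[4], 112 | 57[3], 113 | 100 | 28[3], 84 | 56 |
| port | 57[3.5], 101[5], 121[4.5], 145 | 89[4.5], 133 | 57[4], 113 | 0[1], 58[3], 114 | 101 | 29[3], 85 | 57 |
| gate | 76[4], 132 | 44[4], 132 | 100 | 101 | 0[2], 88 | 72 | 44 |
| query | 28[0], 86[3.5], 92[1], 116[5], 150[4.5], 174 | 60[1], 118[4.5], 148 | 72[4], 136 | 29[1], 85[3], 143 | 104 | 58[3], 114 | 86 |

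*Fig. 4. An entry $x[e]$ means that the sites of that type at distance $x$ have total mass $O(m^e)$. The last number in a cell is the distance to all remaining sites of that type. The sites $v^+$ and $g^+$ lie $7$ and $16$ beyond their parents, and have $m$ times their mass.*

**Proof.** First omit the query vertices. Consider a path between two distinct landmarks whose interior is nonempty and lies in one column.

- If the interior is a single site, that site is a target. The path has length at least $44+57=101$, while its ends are within $58$ in the tree.
- Otherwise the path has length at least $44+32+44=120$, while its ends are within $114$ in the tree.

No edge joins two columns, so distances between landmarks are tree distances. A shortest path therefore consists of at most three pieces: one in the column where it starts, one in the tree, and one in the column where it ends. Minimizing over the five kinds of edges that leave a column gives the first five rows of Fig. 4.

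For example, a target sees the other targets of its column at $32+32$, and those with the same hub at $44+44$. It sees those with a common port at $57+57$, the rest of its row at $72+72$, and the rest of its group at $88+64$. It sees all others at $88+88$.

The masses follow from the sizes of the rows and groups, together with admissibility. In particular, a target has a common port with at most $4m^4$ targets, and their satellites have mass at most $4m^5$.

Next we check that a query vertex shortens no distance between its neighbors. From $t$, the routes through $q_{t,v}$ are as follows.

| Destination | $v$ | other port of the row | hub of the row | other hub | gate |
|---|---|---|---|---|---|
| Through $q_{t,v}$ | 57 | 113 | 100 | 164 | 132 |
| Existing distance, at most | 57 | 101 | 100 | 144 | 132 |

The route from $v$ to a hub of its row has length $101>57$. Every other route between two landmarks through $q_{t,v}$ has length at least $114$, which is at least their tree distance. Hence the query vertices change no distance between sites.

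The last row of Fig. 4 follows by minimizing over the first edge out of $q_{t,v}$. Without using the edge to $t$, we reach:

- $v$ at $29$, the other ports of its row at $85$, and the remaining ports at $143$;
- the hubs of its row at $72$, and the remaining hubs at $136$;
- all gates at $104$, the centers at $58$ or $114$, and $o$ at $86$.

Adding $28$ to the first row of Fig. 4 improves none of these values. Now let column $l$ not contain $t$. If $(t_{il},v)$ is a link, the distances to $t_{il}$, to $w_l$ and to the other targets of the column are $86$, $118$ and $150$. Otherwise they are $116$, $148$ and $174$. This proves claim 1.

For claim 2, a link followed by the edge from its port to the center has length $86>72$. A link therefore lies on a shortest path between sites in only two cases. In the first, the path ends at its port $v$ or at $v^+$, and the two endpoints determine the link. In the second, the path crosses between two columns by two links to one port, at a cost of $114$. Every site is within $88$ of $o$, so such a crossing is useful only if the rest of the path has length below $176-114=62$. The rest then has length $0$ or $32$, so one endpoint is a target in the row of the port. The endpoints thus determine the two targets concerned. □

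To obtain a data set, replace each site by as many points as its mass, equally spaced on a segment of length $1$. Points of different sites inherit the distance between their sites. For $n=Nn_0$, take $N$ copies, each with its own links. Place every point and query of copy $\alpha$ at distance $200|\alpha-\beta|$ from those of copy $\beta\ne\alpha$. The result is a metric, since distinct sites are at least $7$ apart and each copy has diameter at most $176$. The space $\mathcal U$ consists of the data points and all the queries.

**Lemma 7.** *If the links of every copy are admissible, the expansion rate is at most $C_0m^2$, for an absolute constant $C_0$.*

**Proof.** To each site or query $x$ we assign radii $r_1\le r_2\le r_3\le r_4$.

| $x$ | $r_1$ | $r_2$ | $r_3$ | $r_4$ |
|---|---|---|---|---|
| target | 32 | 44 | 72 | 88 |
| satellite | 0 | 44 | 60 | 88 |
| query | 29 | 36 | 58 | 72 |
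| hub, port, gate, $v^+$, $g^+$ | 0 | 7 | 36 | 64 |
| center | 0 | 0 | 0 | 28 |
| origin | 0 | 0 | 0 | 0 |

For $e=1,\dots,4$, these radii have two properties in the graph of sites:

- (a) the closed ball of radius $r_e$ about $x$ has mass at least $m^e$;
- (b) the open ball of radius $2r_e$ about $x$ has mass $O(m^{e+1})$.

For (a), a target uses its satellite, its hub, its center and $o$. A satellite uses itself, its gate $g$, the site $g^+$ and $o$. A query uses $v$, $v^+$, its center and the $m^2$ hubs of its row. A landmark uses itself, $v^+$ if it is a port, the nearest center or site $g^+$, and $o$.

Property (b) is read from Fig. 4 for the six types listed there. It passes from $v$ and $g$ to the leaves $v^+$ and $g^+$, whose own masses are at most $m^3$. For a center, the open ball of radius $56$ contains only landmarks.

Now consider a ball of radius $R$ about a point of $\mathcal U$. On equally spaced points of a segment, doubling a radius multiplies the count by at most $4$. This settles the case $R<1$, where both balls lie in one site or are empty. It also settles $R\ge200$, where both balls are unions of consecutive copies.

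Let $1\le R<200$. If $R\ge r_4$, the ball has at least $m^4$ points, and its double has at most $3n_0$. Otherwise let $e$ be least with $R<r_e$. Then $\max\{1,|B(x,R)|\}\ge m^{e-1}$ by (a). Since $2R<2r_e<200$, property (b) gives $|B(x,2R)|=O(m^{e+1})$. □

### 6.2 Finding Links

Fix $D$ with $30\ln m\le D\le\sqrt m$. Include each possible link of each copy independently with probability $p=D/m^2$.

We consider strategies that learn about the links through two kinds of tests. A *link test* asks whether a given link is present. A *pair test* names two targets of one row and returns all ports linked to both. Any link shown to be present by a test is *found*.

**Lemma 8.** *Suppose that a deterministic adaptive strategy makes at most $Q$ tests, and stops as soon as some target has more than $2D$ found links. Let $Z$ be the number of distinct links found. Then $\mathsf E\,2^Z\le e^{7DpQ}$. If only link tests are made, then $\mathsf E\,2^Z\le e^{pQ}$.*

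**Proof.** Split a pair test into $m^2$ questions, each asking whether a given port is linked to both targets. Treat a link test as a single question. Every question then asks whether all links in a set of size one or two are present.

Condition on the previous answers. This fixes the found links to be present, and imposes a decreasing event on the others. Suppose that the next question involves $b$ links not yet found. By the Harris inequality [8], an increasing and a decreasing event on independent bits are not positively correlated. The answer is therefore positive with conditional probability at most $p^b$. So the question multiplies $2^Z$ by at most $1+(2^b-1)p^b$ in conditional expectation.

For a link test this factor is at most $e^p$. A pair test contains at most $4D$ questions with $b=1$, by the stopping rule, and at most $m^2$ questions with $b=2$. The value of $b$ for each of its questions is determined when the test begins. Its factor is therefore at most
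$$\exp(4Dp+3m^2p^2)=e^{7Dp}.$$
Multiplying over the tests proves the lemma. □

**Proof of Theorem 3.** Take $m=\lfloor\sqrt{\delta/C_0}\rfloor$ and $N=n/n_0$. There are $Nm^3$ ports, and the expected number of links is $\Lambda=Nm^6D$.

Call the links *good* if each target has at most $2D$ of them and each port has between $Dm^3/2$ and $2Dm^3$. Good links are admissible, so by Lemma 7 they give expansion rate at most $\delta$. By the Chernoff bound, a given copy fails to be good with probability at most
$$m^6e^{-D/3}+2m^3e^{-Dm^3/8}\le\tfrac12.$$
Hence the links are good with probability at least $2^{-N}$.

*Fixing the index.* A good instance has between $\Lambda/2$ and $2\Lambda$ queries. The only acceptable answer to $q_{t,v}$ is $t$, even for approximate search with a factor below $29/28$. In expectation, the scheme answers at least $\Lambda/4$ queries correctly. With probability at least $1/16$ over its random bits, it therefore answers at least $\Lambda/8$ correctly.

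By averaging, we may fix first the random bits and then one index string $I$ of $M$ bits so that the following event has probability at least $2^{-M-N-4}$ over the links:

> $\mathcal E$: the links are good, the scheme builds the index $I$, and at least $\Lambda/8$ queries are answered correctly.

*Simulating the queries.* We turn $I$ into a testing strategy. For each port $v$ in turn, say in row $i$, run the query algorithm on $I$ for at most $T$ evaluations. Answer them as follows.

- Evaluations between different copies have fixed answers, as do probes of landmarks once $v$ is given.
- For a probe in column $l$ of the copy of $v$, test the link $(t_{il},v)$. Answer by Lemma 6(1), as though the target lay in another column.
- For an evaluation between data points, make the one test, if any, required by Lemma 6(2).

If the run outputs a target $t$ of the same row and copy as $v$, test the link $(t,v)$. Impose the stopping rule of Lemma 8, which is never triggered by good links. The strategy makes at most $Q=Nm^3(T+1)$ tests.

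Suppose that $\mathcal E$ holds and that $q_{t,v}$ is answered correctly. The real run on $q_{t,v}$ agrees with the simulated run for $v$ until the first probe in the column of $t$. If there is such a probe, the simulation tests $(t,v)$ at that point. If there is none, the two runs agree throughout, both output $t$, and again the simulation tests $(t,v)$. Thus $\mathcal E$ implies $Z\ge\Lambda/8$.

*Comparing the probabilities.* Put $\theta=1$ if the scheme makes only probes, and $\theta=7D$ otherwise. Since $pQ=(T+1)\Lambda/m^5$, Lemma 8 and Markov's inequality give
$$2^{-M-N-4}\le\Pr[Z\ge\Lambda/8]\le2^{-\Lambda/8}\exp\!\Big(\frac{\theta(T+1)\Lambda}{m^5}\Big).$$
If $\theta(T+1)\le m^5/32$, the right side is at most $2^{-\Lambda/16}$. Because $\Lambda\ge nD/3$, this yields
$$M\ge nD/48-N-4\ge nD/50$$
for large $m$. We have shown that
$$M<nD/50\quad\Longrightarrow\quad T+1>\frac{m^5}{32\,\theta}.$$

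Choose $D=\max\{30\ln m,\ 51M/n\}$. If $\gamma$ is small and $\delta$ is large, the hypothesis $M\le\gamma n\delta^{1/4}$ ensures that $D\le\sqrt m$. Since $m=\Theta(\sqrt\delta)$, the two values of $\theta$ give the two parts of the theorem. □

**Corollary 1.** *Consider schemes that are given $\delta$, store $n\,\mathrm{polylog}\,n$ bits, and find a nearest neighbor with probability at least $1/2$ after $\delta^a\,\mathrm{polylog}\,n$ distance evaluations, on all instances of expansion rate at most $\delta$. The least achievable $a$ is $5/2$. This is so for rank-based schemes, and also for schemes that may evaluate and use arbitrary distances at query time.*

**Proof.** Theorems 1 and 2 give $a=5/2$ for a rank-based scheme. Theorem 3(2), with $n=n_0=\Theta(\delta^3)$, excludes every smaller value. □

## 7 Conclusion

For indices of near-linear size in general metrics, the optimal exponent of the expansion rate in the number of distance evaluations is $5/2$. Reaching it requires neither a polynomial dependence on $n$ nor numerical distance information. In this model, that supports the view of Houle and Nett that ordinal pruning can match metric pruning. The lower bound applies to every structure within its space limit that accesses the data only through distances. This includes trees, sample hierarchies and sparse proximity graphs.

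Two questions remain open. The first is whether the total running time in linear space can also be brought to exponent $5/2$. The second is the shape of the tradeoff between about $\delta^{1/4}$ bits per point, where the probe exponent is still $5/2$, and about $\delta^2$ words per point, where it is at most $2$.
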